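# When Mixup Training Is Perfectly Calibrated: A Sharp Threshold in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup often makes the confidence scores of a classifier more reliable. Zhang, Deng, Kawaguchi and Zou proved that, in a high-dimensional Gaussian model, some mixing distribution lowers the calibration error of a sample-mean classifier. We study the linear classifier that minimizes the Mixup cross-entropy and determine the exact limit of its calibration error as $p/n\to\kappa$. Training without Mixup leaves an error bounded away from zero, whereas a suitable mixing distribution can remove it entirely. At signal strength $s$ and $\kappa\neq1$, this is possible if and only if $\kappa<s^4/(1+s^2+s^4)$ or $s^2(1-1/\kappa)>1$, when any number of examples may be mixed. Ordinary two-example Beta Mixup attains the threshold up to universal constants. Outside this region we find the exact infimum of the error. Inside it, the mixing distribution can be chosen from the training data alone.

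## 1 Introduction

A classifier is calibrated if a fraction $v$ of the predictions it makes with confidence $v$ are correct. Models fitted by minimizing cross-entropy often fail this test (Guo et al., 2017). Mixup (H. Zhang et al., 2018) trains on convex combinations of examples and labels, and has been observed to reduce the failure (Thulasidasan et al., 2019).

The first theoretical account is due to L. Zhang, Deng, Kawaguchi and Zou (2022), henceforth ZDKZ. Their main result, Theorem 3.1, concerns two Gaussian classes in dimension $p$ with $n$ samples. It states that when $p/n$ lies in a certain interval, some Beta mixing distribution strictly lowers the expected calibration error (ECE). The classifier is built from the mean $n^{-1}\sum_i y_ix_i$, on which Mixup acts essentially as a scalar shrinkage. The theorem does not treat minimization of the cross-entropy, measure the gain, or say how to choose the distribution. We address all three points.

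Our **first contribution** is to replace a strict decrease by convergence to zero, and to do so for the minimizer of the Mixup cross-entropy. With Beta$(\alpha,\alpha)$ mixing and a suitable $\alpha$, the ECE vanishes on a wide range of ratios $\kappa=\lim p/n$. Without Mixup it stays bounded away from zero.

Our **second contribution** is a sharp answer to when this is possible. If any number of examples may be mixed, perfect calibration at signal strength $s$ is attainable exactly when
$$\kappa<\frac{s^4}{1+s^2+s^4}\qquad\text{or}\qquad s^2\Big(1-\frac1\kappa\Big)>1. \tag{1}$$
For every other $\kappa\ne1$ we give the infimum of the limiting ECE. Both results rest on an exact high-dimensional limit for Mixup training. When $\kappa<1$, they hold for an arbitrary unknown covariance.

Our **third contribution** is a rule that selects the mixing distribution without held-out data. We also obtain the exact form of the ZDKZ theorem for their own estimator, and the corresponding results for the maximum calibration error (MCE).

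**Outline of the paper.** Section 2 fixes definitions. Section 3 contains the main results. Section 4 gives the selection rule, Section 5 treats the MCE, and Section 6 lists what remains open. The proofs are in the Appendix.

### 1.1 Related Work

Besides ZDKZ, the closest work on Mixup and calibration is by Chidambaram and Ge (2024). They bound the error of nonparametric predictors trained on mixtures of many examples, for distributions on which temperature scaling fails. Carratino et al. (2022) interpret Mixup as a regularizer. Oh and Yun (2023) bound the sample size that the linear Mixup minimizer needs to find the Bayes direction. Chidambaram et al. (2022) show that two-example Mixup equalizes the training margins of a highly overparameterized linear model, an idea we reuse when $\kappa>1$. Beck et al. (2026) describe a similar clustering of logits under label smoothing. None of these papers determines the calibration error of the Mixup minimizer when $p$ and $n$ are proportional.

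In that regime, Bai et al. (2021) proved that logistic regression is over-confident in a logistic model with small $p/n$. Lemma A.4 is the version we need for Gaussian classes. Clarté et al. (2023) and Berta et al. (2025) study the effect of weight decay on calibration. Li and Sur (2025) calibrate a fitted linear predictor by post-processing, assuming a known covariance. Our classifiers need neither weight decay nor post-processing.

Exact asymptotics on Gaussian mixtures are known for losses that are sums over examples (Mai and Liao, 2019; Mignacco et al., 2020; Deng et al., 2022). Mallory et al. (2025) extend logistic asymptotics to dependent samples and to some forms of augmentation. The Mixup loss couples all training examples, so we treat it as a single convex functional of the law of the margins. We apply the convex Gaussian min-max theorem (Gordon, 1985; Thrampoulidis et al., 2015) and pass to a problem in $L^2$, in the spirit of Montanari et al. (2019). The first inequality of Lemma A.5 adapts the optimality of least squares found by Mai and Liao (2019).

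## 2 Preliminaries

### 2.1 Notations

The training data are $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, $i\le n$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the $L^2$ norm for random variables. We write $\psi=\log\cosh$, $u_-=\max(-u,0)$, and $\Phi$ for the standard normal distribution function. The variables $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. Limits of data-dependent quantities are in probability, and "with high probability" means with probability tending to one.

### 2.2 Mixup

Let $\mathcal D$ be the law of a random probability vector $\lambda\in\mathbb R^k$. A mixed example is
$$\tilde x=\sum_{j=1}^k\lambda_jx_{I_j},\qquad \tilde y=\sum_{j=1}^k\lambda_jy_{I_j},$$
where the $I_j$ are independent and uniform on $\{1,\dots,n\}$. Permuting the coordinates of $\lambda$ changes nothing, so we take $\lambda$ exchangeable. Put
$$\tilde Y=\sum_j\lambda_j\varepsilon_j,\qquad \nu=\mathbb E\|\lambda\|^2=\mathbb E\tilde Y^2 .$$

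We call $\mathcal D$ a *Mixup scheme* if $\mathbb P(0<|\tilde Y|<1)>0$, or equivalently if $\mathbb E|\tilde Y|>\nu$. Examples are all Beta$(\alpha,\beta)$ distributions, with $k=2$, and all symmetric Dirichlet distributions $\mathrm{Dir}_k(\alpha)$ with $k\ge2$ and $\alpha>0$. Note that $\mathrm{Dir}_2(\alpha)$ is Beta$(\alpha,\alpha)$. The case $k=1$ is training *without mixing*, and so is the weak limit of $\mathrm{Dir}_k(\alpha)$ as $\alpha\to0$.

### 2.3 Calibration for classification

For a classifier with prediction $\hat y$ and confidence $\hat p$, the ECE is $\mathbb E\,|\mathbb P(\hat y=y\mid\hat p)-\hat p|$. The MCE is the supremum of the same absolute difference over the values of $\hat p$. Both are computed on a fresh example, given the training data.

## 3 Calibration of Mixup Training

### 3.1 Problem set-up

**Definition 3.1 (Gaussian model).** The label $y$ is uniform on $\{\pm1\}$, and $x\mid y\sim N(y\theta^*,\Sigma)$. As $n\to\infty$,
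$$p/n\to\kappa\in(0,\infty),\qquad \theta^{*\top}\Sigma^{-1}\theta^*\to s^2\in(0,\infty).$$

For cross-entropy training with $\kappa<1$ and no weight decay, $\Sigma$ is an arbitrary unknown positive definite matrix. In all other cases $\Sigma=I$, as in ZDKZ.

**Algorithms.** A vector $\theta$ assigns probability $1/(1+e^{-2\theta^\top x})$ to the label $1$. Up to the constant $\log2$, its Mixup cross-entropy is
$$L(\theta)=\mathbb E_{\lambda,I}\big[\psi(\theta^\top\tilde x)-\tilde y\,\theta^\top\tilde x\big].$$
Let $\hat\theta^{\mathcal D}$ minimize $L(\theta)+\frac\eta2\|\theta\|^2$, taking the minimizer of least norm if there are several. Except in Theorem 3.4 we set $\eta=0$.

Without mixing, a minimizer need not exist. We therefore let $\hat\theta^0$ be any estimator whose unmixed loss is within $o_P(1)$ of the infimum. This includes the maximum likelihood estimator when it exists.

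**Two numbers determine calibration.** For $\theta\neq0$, put
$$m=\theta^\top\theta^*,\qquad q=\theta^\top\Sigma\theta,\qquad\rho=m/q .$$
The test margin $H=y\theta^\top x$ is $N(m,q)$. Bayes' rule gives $\mathbb E[y\mid\theta^\top x=v]=\tanh(\rho v)$. Hence $\mathrm{ECE}(\theta)=|\Delta(m,q)|$, where
$$\Delta(m,q)=\tfrac12\mathbb E\big[\tanh|H|-\tanh(\rho|H|)\big]=\tfrac12\mathbb E\big[\tanh|H|-\operatorname{sgn}H\big]. \tag{2}$$
The classifier is over-confident if $\rho<1$, calibrated if $\rho=1$, and under-confident if $\rho>1$.

Theorem 3.4 below shows that, for every Mixup scheme and every $\kappa\ne1$, the ratio $\rho$ and the ECE of $\hat\theta^{\mathcal D}$ converge. We denote the limits by $\rho(\mathcal D)=\rho(\mathcal D;\kappa,s)$ and $\mathcal E(\mathcal D)$.

### 3.2 Mixup training attains perfect calibration

We begin with the usual two-example Mixup.

**Theorem 3.1.** *There is a universal constant $c_0>0$ with the following property. Suppose that*
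$$\kappa<1\ \text{ and }\ \frac{\kappa}{1-\kappa}\le c_0\frac{s^4}{1+s^2},\qquad\text{or that}\qquad s^2\Big(1-\frac1\kappa\Big)\ge2 .$$
*Then there is $\alpha=\alpha(\kappa,s)>0$ such that*
$$\mathrm{ECE}\big(\hat\theta^{\mathrm{Beta}(\alpha,\alpha)}\big)\to0 .$$
*In contrast, for all $\kappa,s>0$ there is $\epsilon_0>0$ such that $\mathrm{ECE}(\hat\theta^0)\ge\epsilon_0$ with high probability.*

The next theorem shows that these conditions are necessary up to the constants $c_0$ and $2$. It also shows that both constants become $1$, with strict inequalities, once more examples may be mixed. Define
$$(m_*,q_*)=\begin{cases}\Big(\dfrac{s^2}{1+s^2},\ \dfrac{s^2+\kappa}{(1-\kappa)(1+s^2)^2}\Big),&\kappa<1,\\[3mm] \Big(\dfrac{s^2}{\kappa+s^2},\ \dfrac{\kappa}{(\kappa-1)(\kappa+s^2)}\Big),&\kappa>1,\end{cases}\qquad \rho_*=\frac{m_*}{q_*}.$$
Rearranging shows that $\rho_*>1$ is equivalent to (1). For $\kappa<1$ it can be written as $\kappa/(1-\kappa)<s^4/(1+s^2)$.

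**Theorem 3.2.** *Let $\kappa\ne1$. Every Mixup scheme has $0<\rho(\mathcal D)<\rho_*$, and $\rho(\mathrm{Dir}_k(1))\to\rho_*$ as $k\to\infty$. Moreover:*

1. *If $\rho_*>1$, then $\mathcal E(\mathrm{Dir}_k(\alpha))=0$ for some $k\ge2$ and $\alpha>0$.*
2. *If $\rho_*\le1$, then every Mixup scheme has $\mathcal E(\mathcal D)>\Delta(m_*,q_*)\ge0$, and $\mathcal E(\mathrm{Dir}_k(1))\to\Delta(m_*,q_*)$ as $k\to\infty$.*

*Thus some Mixup scheme has vanishing ECE if and only if (1) holds, and in all cases*
$$\inf_{\mathcal D}\mathcal E(\mathcal D)=\max\{\Delta(m_*,q_*),0\}.$$

For example, at $s=2$ perfect calibration is attainable exactly when $\kappa<16/21$ or $\kappa>4/3$.

Mixup can still help when it cannot calibrate perfectly. With $Z_1,Z_2$ independent standard normals, let
$$\kappa_{\rm sep}(s)=\inf_{t\in\mathbb R}\mathbb E\big(t(s+Z_1)+Z_2\big)_-^2\le\tfrac12 .$$
This is the ratio at which the data become linearly separable (Mignacco et al., 2020; Deng et al., 2022), although we use only its definition.

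**Theorem 3.3.** *Fix any $s>0$.*

1. *For every $\kappa<\kappa_{\rm sep}(s)$, there are $k,\alpha$ and $\epsilon>0$ such that $\mathrm{ECE}(\hat\theta^{\mathrm{Dir}_k(\alpha)})\le\mathrm{ECE}(\hat\theta^0)-\epsilon$ with high probability.*
2. *Every fixed Mixup scheme has $\mathcal E(\mathcal D)=O(\kappa^{-1/2})$ as $\kappa\to\infty$, while $\mathrm{ECE}(\hat\theta^0)\ge\Phi(-s)-o_P(1)$ for every $\kappa>1$.*
3. *As $\kappa\to1$ from either side, $\inf_{\mathcal D}\mathcal E(\mathcal D)\to1/2$.*

By part 2, every Mixup scheme improves calibration once the model is large enough. By part 3, the best attainable error is not monotone in capacity: it peaks at the interpolation threshold. The mean estimator of ZDKZ has no such peak.

**Intuition behind the threshold.** A mixed logit is an average of margins with random signs. The more examples are mixed, the closer this average is to zero, where $\psi$ is nearly quadratic. Mixup therefore moves the estimator from logistic regression toward least squares, whose limiting parameters are $(m_*,q_*)$. Logistic regression is over-confident. If least squares is under-confident, the path between the two crosses $\rho=1$. For the converse, we prove that no scheme has a larger $\rho$ than least squares.

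### 3.3 The exact limit

Let $U$ be a square-integrable function of $(Z_1,Z_2)$, with independent copies $U_1,\dots,U_k$. Define
$$\tilde U=\sum_j\lambda_j\varepsilon_jU_j,\qquad \mathcal F(U)=\mathbb E\psi(\tilde U)-\nu\,\mathbb EU .$$
For $(a,r)$ in the half-plane $\Pi=\mathbb R\times[0,\infty)$, put
$$H_{a,r}=a(s+Z_1)+rZ_2,\qquad B_{a,r}=\{U:\|U-H_{a,r}\|\le r\sqrt\kappa\},\qquad \Lambda(a,r)=\min_{U\in B_{a,r}}\mathcal F(U).$$

**Theorem 3.4.** *Let $\mathcal D$ be a Mixup scheme. In each case below, $\hat\theta^{\mathcal D}$ exists with high probability, its parameters $(m,q)$ converge to a limit with $q>0$, and its ECE converges to the value of $|\Delta|$ at that limit.*

1. *Suppose that $\eta>0$, or that $\eta=0$ and $\kappa<1$. Then $\Lambda(a,r)+\frac\eta2(a^2+r^2)$ has a unique minimizer $(a,r)\in\Pi$, and the limit is $(as,\,a^2+r^2)$.*
2. *Suppose that $\eta=0$ and $\kappa>1$. Then the limit is $(c\,m_*,\,c^2q_*)$, where $c>1$ is the unique solution of*
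$$\mathbb E\big[\tilde Y\tanh(c\tilde Y)\big]=\nu. \tag{3}$$

*Part 1 also holds for $\hat\theta^0$, with no mixing and $\eta=0$, when $\kappa<\kappa_{\rm sep}(s)$.*

### 3.4 The mean estimator

ZDKZ use $\check\theta^{\mathcal D}=\mathbb E_{\lambda,I}[\tilde y\tilde x]$. Their theorem has the following exact form. Let
$$e(\nu)=\Delta\big(\nu s^2,\nu^2(s^2+\kappa)\big),\qquad\nu_0=\frac{s^2}{s^2+\kappa},\qquad\nu_-=\inf\{\nu>0:e(\nu)>-e(1)\}.$$

**Theorem 3.5.** *For all $\kappa,s>0$, we have $\mathrm{ECE}(\check\theta^{\mathcal D})\to|e(\nu)|$ and $\nu_-<\nu_0$. The limit is smaller than without mixing if and only if $\nu_-<\nu<1$. It is zero if and only if $\nu=\nu_0$. A Beta distribution can achieve zero if and only if $\kappa<s^2$. For every $\kappa$, zero is achieved by $\mathrm{Dir}_k(\alpha)$ with $k>1+\kappa/s^2$ and $\alpha=\kappa/((k-1)s^2-\kappa)$.*

## 4 Choosing the Mixing Distribution from the Training Data

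The function $\rho(\mathcal D;\kappa,s)$ involves only one unknown number, $s$. We estimate it and substitute the estimate, as Sur and Candès (2019) do for the limiting equations of logistic regression.

**Algorithm 1.**

- **Step 1.** If $p<n$, let $\hat s^2=(n-p)/\min_\theta\sum_i(y_i-\theta^\top x_i)^2-1$. If $p>n$, let $\hat s^2=\|n^{-1}\sum_iy_ix_i\|^2-p/n$.
- **Step 2.** In a fixed enumeration of the integer pairs $k\ge2$, $j\ge1$, take the first with $\rho(\mathrm{Dir}_k(j);p/n,\hat s)>1$.
- **Step 3.** Let $\hat\alpha$ be the smallest $\alpha\in(0,j)$ with $\rho(\mathrm{Dir}_k(\alpha);p/n,\hat s)=1$. Train on all the data with $\mathrm{Dir}_k(\hat\alpha)$.

If $\hat s^2\le0$ or no pair qualifies, use Beta$(1,1)$.

**Theorem 4.1.** *If (1) holds, the output of Algorithm 1 has $\rho\to1$ and $\mathrm{ECE}\to0$. Under the conditions of Theorem 3.1, the same is true when the enumeration is restricted to $k=2$.*

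## 5 Extension to Maximum Calibration Error

For $\rho>0$, let $M(\rho)=\frac12\sup_{v>0}|\tanh v-\tanh(\rho v)|$.

**Theorem 5.1.** *For $\kappa\ne1$ and every Mixup scheme, $\mathrm{MCE}(\hat\theta^{\mathcal D})\to M(\rho(\mathcal D))$. The infimum of this limit over all schemes is $M(\min\{\rho_*,1\})$. The limit can be zero if and only if (1) holds. Theorems 3.1 and 4.1 remain true with MCE in place of ECE.*

## 6 Conclusion and Discussion

In the Gaussian model, Mixup training can remove the calibration error completely, and it can do so exactly when least squares is under-confident. Otherwise least squares gives the infimum of the error.

Several questions remain. The constant $c_0$ comes from a compactness argument, and we have no closed form for the two-example threshold when $\kappa<1$. We do not know whether two examples always suffice in part 1 of Theorem 3.3. Our results are asymptotic, and they concern linear classifiers on two balanced Gaussian classes. With unequal class sizes the intercept must also be calibrated, which may require a second parameter.

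# Appendix

## A Technical Details

The substitution $(x,\theta)\mapsto(\Sigma^{-1/2}x,\Sigma^{1/2}\theta)$ preserves $L$, $m$ and $q$, so we take $\Sigma=I$. Write
$$\theta=a\,\theta^*/\|\theta^*\|+w,\qquad w\perp\theta^*,\qquad r=\|w\|.$$
We call $(a,r)\in\Pi$ the *coordinates* of $\theta$. Then $m=a\|\theta^*\|$ and $q=a^2+r^2$.

We use the following elementary fact about continuous convex functions on a closed convex subset of $\mathbb R^2$.

**(★)** Suppose $f_j\to f$ locally uniformly. Then every limit point of minimizers of $f_j$ minimizes $f$. If $f$ has a unique minimizer, then minimizers of $f_j$ exist for large $j$ and converge to it.

### A.1 The limiting problem

For a pair $(Y,U)$ with $Y\in\{\pm1\}$ and independent copies $(Y_j,U_j)$, define
$$\mathcal G(Y,U)=\mathbb E\Big[\psi\Big(\sum_j\lambda_jY_jU_j\Big)-\Big(\sum_j\lambda_jY_j\Big)\Big(\sum_j\lambda_jY_jU_j\Big)\Big].$$
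This is convex in $U$. It equals $\mathcal F(U)$ when $Y$ is a uniform sign independent of $U$. Since $|\psi'|\le1$,
$$|\mathcal G(Y,U)-\mathcal G(Y',U')|\le2\|U-U'\|+3\|Y-Y'\|\,\|U\|. \tag{4}$$
Likewise, replacing $\lambda$ by a coupled vector $\lambda'$ changes $\mathcal G$ by at most $3\|U\|\,\mathbb E\|\lambda-\lambda'\|_1$.

The functional $\mathcal F$ is strictly convex, because $\psi$ is strictly convex and $\mathbb E\tilde W^2=\nu\|W\|^2$ for every $W$. Its gradient at $U$ is $\nu(\varphi(U)-1)$, where
$$\varphi(u)=\varphi_U(u)=\frac k\nu\,\mathbb E\Big[\lambda_1\tanh\Big(\lambda_1u+\sum_{j\ge2}\lambda_j\varepsilon_jU_j\Big)\Big].$$
The function $\varphi$ is odd and smooth. Since $k\mathbb E\lambda_1^2=\nu$, it satisfies $0<\varphi'\le1$, and $|\varphi(u)|<|u|$ for $u\ne0$. Without mixing, $\varphi=\tanh$. Exchangeability also gives
$$\nu\,\mathbb E[U\varphi(U)]=\mathbb E[\tilde U\tanh\tilde U],\qquad \nu\,\mathbb E\varphi'(U)=\mathbb E\big[\|\lambda\|^2\operatorname{sech}^2\tilde U\big]. \tag{5}$$

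The minimum defining $\Lambda$ is attained, by weak compactness of $B_{a,r}$. The constraint is jointly convex in $(a,r,U)$, so $\Lambda$ is convex and $\mathcal K=\bigcup_{(a,r)\in\Pi} B_{a,r}$ is a convex cone. By the bounds above, $\Lambda$ is jointly continuous in $(a,r,\kappa,s)$ and in $\mathcal D$, for fixed $k$ and weak convergence of $\mathcal D$. We write $\Lambda_0$ for $\Lambda$ without mixing.

**Lemma A.1.** *For a Mixup scheme with $\kappa<1$, the function $\Lambda$ has a unique minimizer. So does $\Lambda_0$ when $\kappa<\kappa_{\rm sep}$.*

*Proof.* We have $\psi(v)\ge|v|-\log2$. Also, $\varepsilon_jU_j$ has the law of $\varepsilon_j|U_j|$. Jensen's inequality in the variables $|U_j|$ therefore gives
$$\mathcal F(U)\ge(\mathbb E|\tilde Y|-\nu)\,\mathbb E|U|-\log2. \tag{6}$$
Without mixing we have instead $\mathcal F(U)\ge2\mathbb EU_--\log2$.

The minima of $\mathbb E|U|$ and $\mathbb EU_-$ over $B_{a,r}$ are attained, and they are continuous and positively homogeneous in $(a,r)$. The first vanishes only if $\|H_{a,r}\|\le r\sqrt\kappa$. The second vanishes only if $\|(H_{a,r})_-\|\le r\sqrt\kappa$. For $(a,r)\ne0$, these are excluded by $\kappa<1$ and $\kappa<\kappa_{\rm sep}$ respectively. Thus $\Lambda$ is coercive and has a minimizer.

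By strict convexity, all minimizers share the same optimal $U$. The gradient of $\mathcal F$ at $U$ is nonzero. Indeed, $\varphi(U)=1$ would make $U$ a constant $c>0$, whereas
$$\|c-H_{a,r}\|^2=(c-as)^2+a^2+r^2>\kappa r^2. \tag{7}$$
Hence $U$ lies on the boundary of $B_{a,r}$ for every minimizer $(a,r)$. The strictly convex quadratic $(a,r)\mapsto\|U-H_{a,r}\|^2-\kappa r^2$ then vanishes on the convex set of minimizers. That set must be a single point. ∎

### A.2 Proof of Theorem 3.4

We use the following result (Gordon, 1985; Thrampoulidis et al., 2015).

**Convex Gaussian min-max theorem.** *Let the matrix $\Xi$ and the vectors $g,h$ have independent standard normal entries. Let $S_w,S_v$ be compact and let $\Psi$ be continuous. Put*
$$P=\min_{w\in S_w}\max_{v\in S_v}\{v^\top\Xi w+\Psi(w,v)\},\qquad P'=\min_{w\in S_w}\max_{v\in S_v}\{\|w\|g^\top v+\|v\|h^\top w+\Psi(w,v)\}.$$
*Then $\mathbb P(P<t)\le2\mathbb P(P'\le t)$ for all $t$. If both sets are convex and $\Psi$ is convex-concave, then also $\mathbb P(P>t)\le2\mathbb P(P'\ge t)$.*

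**Lemma A.2.** *Fix $k\ge1$, a compact set $K\subset\Pi$ and $\epsilon>0$. With high probability, the following hold for all $(a,r)\in K$ and all laws $\mathcal D$ of $k$ weights.*

- *(a) Every $\theta$ with coordinates $(a,r)$ has $L(\theta)\ge\Lambda(a,r)-\epsilon$.*
- *(b) Some $\theta$ with coordinates $(a,r')$, $r'\le r$, has $L(\theta)\le\Lambda(a,r)+\epsilon$.*

*Proof.* Let $A$ have rows $y_ix_i^\top$. Then $A\theta=ab+\Xi w$. Here $b$ has independent $N(\|\theta^*\|,1)$ entries, $\Xi$ is an $n\times(p-1)$ standard normal matrix, and $y,b,\Xi$ are independent. Moreover,
$$L(\theta)=F_n(A\theta),\qquad F_n(u)=\mathcal G(y_I,u_I),$$
with $I$ a uniform index. The function $F_n$ is convex and $2/\sqrt n$-Lipschitz.

With high probability $\|A\|_{\rm op}=O(\sqrt n)$. On that event, the minima of $L$ in (a) and (b) are equicontinuous in $(a,r,\mathcal D)$. These parameters range over a compact set, so by a finite net it suffices to treat one value.

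*Reduction to a vector problem.* For a large constant $R$, let
$$S_v=\{v:\|v\|\le2/\sqrt n\},\qquad J(v)=\min_{\|u\|\le R\sqrt n}\{F_n(u)-v^\top u\}.$$
The function $J$ is continuous and concave. For $\|u\|\le R\sqrt n$ we have
$$F_n(u)=\max_{v\in S_v}\{v^\top u+J(v)\},$$
with the maximum attained at $v=\nabla F_n(u)$. With high probability, all arguments of $F_n$ below have norm at most $R\sqrt n$.

Condition on $(y,b)$ and take $\Psi=a\,v^\top b+J(v)$. Then $P=\min_{w\in S_w}F_n(ab+\Xi w)$. If $S_w$ is the sphere of radius $r$, the best choice in $P'$ is $w=-rh/\|h\|$, whatever $v$ is. The minimax theorem then gives
$$P'=\max_{v\in S_v}\min_{\|d\|\le r\|h\|}\{v^\top(ab+rg+d)+J(v)\}=\min_{\|d\|\le r\|h\|}F_n(ab+rg+d)=:\Lambda_n .$$
If $S_w$ is the ball of radius $r$, then $P'\le\Lambda_n$. The two halves of the min-max theorem yield (a) and (b), provided that $\Lambda_n\to\Lambda(a,r)$.

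*Convergence of $\Lambda_n$.* For a law $\pi$ on $\{\pm1\}\times\mathbb R$, let $\Gamma(\pi,\delta)$ be the infimum of $\mathcal G(Y,U)$ over all triples $(Y,H,U)$ with $(Y,H)\sim\pi$ and $\|U-H\|\le\delta$. By Jensen's inequality, we may replace $U$ by $\mathbb E[U\mid Y,H]$. Hence
$$\Lambda_n=\Gamma(\pi_n,\,r\|h\|/\sqrt n),$$
where $\pi_n$ is the empirical law of the pairs $(y_i,ab_i+rg_i)$.

By the law of large numbers, $\|h\|^2/n\to\kappa$, and $\pi_n$ converges in 2-Wasserstein distance to the law $\pi$ of $(Y,H_{a,r})$ with $Y$ an independent sign. Given a feasible triple for $(\pi,\delta)$, glue it to an optimal coupling with $(Y',H')\sim\pi'$ and set $U'=H'+(\delta'/\delta)(U-H)$. If $r=0$, both radii are zero and we set $U'=H'$. The new triple is feasible for $(\pi',\delta')$. Applying (4), and then exchanging the roles of the two laws, shows that $\Lambda_n\to\Gamma(\pi,r\sqrt\kappa)$.

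Finally, $\mathcal G(Y,U)=\mathcal G(-Y,U)$. Under $\pi$, the feasible functions $U(Y,H)$ and $U(-Y,H)$ therefore have the same value. Their average is feasible, no worse, and independent of $Y$. So $\Gamma(\pi,r\sqrt\kappa)=\Lambda(a,r)$. ∎

**Proof of part 1.** Put $\bar\Lambda=\Lambda+\frac\eta2(a^2+r^2)$. It has a unique minimizer $z=(a_0,r_0)$, by strong convexity if $\eta>0$ and by Lemma A.1 otherwise. Since $\Lambda(a,0)=-\nu sa+O(a^2)$, we have $z\neq0$.

Let $N$ be a small relatively open ball around $z$. Let $K=[-R,R]\times[0,R]$ contain its closure in the relative interior. Choose $\epsilon>0$ with $\bar\Lambda\ge\bar\Lambda(z)+4\epsilon$ on $K\setminus N$. Consider the convex set
$$\Theta=\{\theta:L(\theta)+\tfrac\eta2\|\theta\|^2\le\bar\Lambda(z)+2\epsilon\}.$$
On the event of Lemma A.2, part (b) gives a point of $\Theta$ with coordinates in $K$ and objective at most $\bar\Lambda(z)+\epsilon$. Part (a) shows that no point of $\Theta$ has coordinates in $K\setminus N$. The coordinates of $\Theta$ form a connected set, so they all lie in $N$.

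Thus $\Theta$ is compact and a minimizer exists. Every point within $\epsilon$ of the minimum has coordinates in $N$. This proves part 1, including the statement about $\hat\theta^0$. The ECE converges because $\Delta$ is continuous for $q>0$.

**Proof of part 2.** The terms with $I_1=\dots=I_k$ make $F_n$ strictly convex. It is also invariant under permutations within each class. It therefore suffices to minimize over vectors of the form $u_i=c_{y_i}$.

As the class proportions tend to $1/2$, the resulting function of $(c_1,c_{-1})$ converges locally uniformly to a strictly convex symmetric function. On the diagonal this function is $\mathbb E\psi(c\tilde Y)-\nu c$. Its derivative is negative at $c=1$ and tends to $\mathbb E|\tilde Y|-\nu>0$. So (3) has a unique solution, and this solution satisfies $c>1$. By (★), the minimizer $\hat u$ of $F_n$ exists with high probability and satisfies $\|\hat u-c\mathbf 1\|_\infty\to0$.

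Since $\kappa>1$ and $AA^\top=bb^\top+\Xi\Xi^\top\succeq\Xi\Xi^\top$, the matrix $A$ has rank $n$, and its pseudoinverse has norm $O_P(n^{-1/2})$. Hence
$$\hat\theta^{\mathcal D}=A^+\hat u=cA^+\mathbf 1+o_P(1).$$

Let $S=(\Xi\Xi^\top)^{-1}$. For $u\neq0$ independent of $\Xi$, the ratio $\|u\|^2/u^\top Su$ has the $\chi^2_{p-n}$ distribution. By polarization,
$$(\mathbf 1^\top S\mathbf 1,\ b^\top S\mathbf 1,\ b^\top Sb)\to\frac{(1,\ s,\ 1+s^2)}{\kappa-1}.$$
For the vector $A^+\mathbf 1$, the Sherman–Morrison formula now gives
$$a=\frac{b^\top S\mathbf 1}{1+b^\top Sb}\to\frac{s}{\kappa+s^2},\qquad q=\mathbf 1^\top S\mathbf 1-\frac{(b^\top S\mathbf 1)^2}{1+b^\top Sb}\to q_* .$$
The first limit says that $m\to m_*$. ∎

**Uniformity.** Both parts hold uniformly over any weakly compact family of Mixup schemes with a common $k$. In part 1, the point $z$ is continuous in $\mathcal D$ by (★), so $K$ and $\epsilon$ can be chosen uniformly, and Lemma A.2 is already uniform. In part 2, apply (★) along convergent sequences of schemes and class proportions.

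### A.3 Stationarity and its consequences

From now on $\eta=0$.

**Lemma A.3.** *Suppose that $\kappa<1$ or that there is no mixing. Let $(a,r)$ minimize $\Lambda$, with optimal variable $U$. Put $H=H_{a,r}$, $m=as$, $q=a^2+r^2$ and $D=U-H$. Then $r>0$, and for some $\tau>0$ and some smooth function $d$,*
$$D=\tau(1-\varphi(U))=d(H),\qquad d'(H)=-\frac{\tau\varphi'(U)}{1+\tau\varphi'(U)} .$$
*Moreover,*
$$\mathbb E[DU]=0,\qquad \mathbb Ed'(H)=-\kappa,\qquad \mathbb ED=\frac{\kappa m}{s^2},\qquad \mathbb ED^2=\kappa r^2=\kappa\Big(q-\frac{m^2}{s^2}\Big). \tag{8}$$

*Proof.* Let $G=1-\varphi(U)$. It is nonzero, by (7) if $\kappa<1$, and because $\tanh<1$ if there is no mixing. Since $U$ minimizes $\mathcal F$ over the convex cone $\mathcal K$, we have $\mathbb E[GU]=0$, and $\mathbb E[GU']\le0$ for all $U'\in\mathcal K$.

Taking $U'=\pm(s+Z_1)$ gives $\mathbb E[G(s+Z_1)]=0$. Taking $U'=Z_2+\sqrt\kappa\,G/\|G\|$ gives $\mathbb E[GZ_2]<0$. This excludes $r=0$, since $G$ would then be a function of $Z_1$.

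The variable $U$ maximizes $\mathbb E[G\,\cdot\,]$ over $B_{a,r}$. Hence $D=\tau G$ with $\tau=r\sqrt\kappa/\|G\|$. This gives the first and last identities of (8). Inverting $H=U+\tau\varphi(U)-\tau$ gives $d$ and $d'$. Finally, Gaussian integration by parts yields
$$0=\mathbb E[D(s+Z_1)]=s\,\mathbb ED+a\,\mathbb Ed'(H),\qquad 0=\mathbb E[DU]=r^2\,\mathbb Ed'(H)+\kappa r^2 .$$
These give the other two identities. ∎

Write $Z=(H-m)/\sqrt q$. From (8) we obtain
$$\mathbb E[DZ]=-\kappa\sqrt q,\qquad \mathbb EU=m\Big(1+\frac\kappa{s^2}\Big),\qquad \mathbb EU^2=\mathbb EH^2-\mathbb ED^2=(1-\kappa)q+m\,\mathbb EU. \tag{9}$$

**Lemma A.4.** *No minimizer of $\Lambda_0$ lies in $\{a^2+r^2\le as\}$. If $\kappa\ge1$, then $\Lambda_0$ has no minimizer.*

*Proof.* The second claim follows from $\mathbb Ed'=-\kappa$ and $d'>-1$.

For the first, note that without mixing
$$d(h)=\frac{2\tau}{1+e^{2h+2d(h)}}>0.$$
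We claim that $d(-h)\le e^{2h}d(h)$ for $h>0$. If this fails, convexity of the exponential gives $e^{2d(-h)}-1>e^{2h}(e^{2d(h)}-1)$. Equivalently,
$$e^{2h}\big(1+e^{-2h+2d(-h)}\big)>1+e^{2h+2d(h)} .$$
By the formula for $d$, this says $d(-h)<e^{2h}d(h)$, a contradiction.

The density $f$ of $H$ satisfies $f(-h)=e^{-2\rho h}f(h)$, where $\rho=m/q$. If $\rho\ge1$, it follows that
$$\mathbb E[DH]=\int_0^\infty hf(h)\big[d(h)-e^{-2\rho h}d(-h)\big]\,dh\ge0 .$$
But (8) gives $\mathbb E[DH]=-\kappa r^2<0$. So $\rho<1$. ∎

The next lemma is the source of the converse in Theorem 3.2.

**Lemma A.5.** *Let $(m,q)$ be the limit in Theorem 3.4 with $\eta=0$, either for a Mixup scheme or for $\hat\theta^0$ with $\kappa<\kappa_{\rm sep}$. Then*
$$\frac{m^2}q\le\frac{m_*^2}{q_*}\qquad\text{and}\qquad m>m_* .$$
*Consequently $0<m/q<\rho_*$. If $\rho_*\le1$, then also $\Delta(m,q)>\Delta(m_*,q_*)$.*

*Proof.* For $\kappa>1$, the two inequalities follow from $c>1$. Let $\kappa<1$. By (9) and Cauchy–Schwarz, $\operatorname{Var}D\ge\kappa^2q$. Substituting the moments from (8) gives
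$$\frac{m^2}q\le\frac{(1-\kappa)s^4}{s^2+\kappa}=\frac{m_*^2}{q_*},\qquad\text{and hence}\qquad \frac{(\mathbb ED)^2}{\operatorname{Var}D}\le\frac{m^2}{s^4q}\le\frac{1-\kappa}{s^2+\kappa}.$$
The identity $\mathbb E[DU]=0$ says that $\mathbb EU=\mathbb E[U\varphi(U)]$. Since $u\varphi(u)>\varphi(u)^2$ for $u\ne0$,
$$\mathbb EU>\mathbb E\varphi(U)^2=\mathbb E(1-D/\tau)^2\ge\min_t\mathbb E(1-tD)^2=\frac{\operatorname{Var}D}{\mathbb ED^2}\ge\frac{s^2+\kappa}{1+s^2}.$$
By (9), this is $m>m_*$. Dividing the bound on $m^2/q$ by $m$ gives $m/q<\rho_*$.

Now suppose $\rho_*\le1$. The two inequalities imply that $q>q_*$ and that $m':=m\sqrt{q_*/q}$ lies in $(0,m_*]$. Shrinking $H$ by the factor $\sqrt{q_*/q}$ preserves its sign and lowers $\tanh|H|$. Hence $\Delta(m,q)>\Delta(m',q_*)$ by (2).

It remains to show that $\Delta(t,q_*)$ is nonincreasing for $t\in[0,q_*]$, an interval that contains $m'$ and $m_*$. Let $f$ be the $N(t,q_*)$ density. Differentiating (2) gives
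$$\partial_t\Delta(t,q_*)=f(0)\Big[\int_0^\infty\operatorname{sech}^2(h)\,e^{-h^2/2q_*}\sinh(th/q_*)\,dh-1\Big].$$
This is at most zero, because $\int_0^\infty\operatorname{sech}^2(h)\sinh(h)\,dh=1$. ∎

### A.4 Proof of Theorem 3.2

**Lemma A.6.** *Fix $k\ge2$. The function $\rho(\mathrm{Dir}_k(\alpha);\kappa,s)$ is continuous for $\alpha,\kappa,s>0$ with $\kappa\ne1$. It is less than $1$ for all small $\alpha$, locally uniformly in $(\kappa,s)$. In particular, if it exceeds $1$ at some $\alpha$, it equals $1$ at a smaller $\alpha$.*

*Proof.* For $\kappa<1$, continuity follows from (★) and Lemma A.1. Suppose $\alpha_j\to0$ and $(\kappa_j,s_j)\to(\kappa,s)$, with $\rho\ge1$ along the sequence. The minimizers then lie in the bounded sets $\{a^2+r^2\le as_j\}$. By (★), a limit point minimizes $\Lambda_0$, contrary to Lemma A.4.

For $\kappa>1$, we have $\rho=\rho_*/c$, and the root $c$ of (3) is continuous in $\alpha$. As $\alpha\to0$, $|\tilde Y|\to1$ in probability. For each fixed $t$, therefore, $\mathbb E[\tilde Y\tanh(t\tilde Y)]-\nu\to\tanh t-1<0$. Thus $c\to\infty$. ∎

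**Lemma A.7.** *For $\mathrm{Dir}_k(1)$, the limit $(m,q)$ in Theorem 3.4 tends to $(m_*,q_*)$ as $k\to\infty$.*

*Proof.* Here $\nu=2/(k+1)$ and $\mathbb E\lambda_1^4=24/(k(k+1)(k+2)(k+3))$. Hence
$$\zeta:=\mathbb E\|\lambda\|^4/\nu\le k^2\,\mathbb E\lambda_1^4/\nu\le12/k .$$
For every $U$ with a finite fourth moment, $\mathbb E\tilde U^4\le3\nu\zeta\,\mathbb EU^4$.

Let $\kappa>1$. For $t>0$, we have $\mathbb E[\tilde Y\tanh(t\tilde Y)]\ge\nu(t-\zeta t^3)$. For fixed $t>1$ this eventually exceeds $\nu$. So $c\to1$.

Let $\kappa<1$, and put $Q(U)=\frac12\|U-1\|^2-\frac12$. Since $v^2/2-v^4/12\le\psi(v)\le v^2/2$,
$$Q(U)-\tfrac14\zeta\,\mathbb EU^4\le\mathcal F(U)/\nu\le Q(U).$$
Let $V$ be the projection of the constant $1$ onto $B_{a,r}$. It lies on the segment from $H_{a,r}$ to $1$, so its moments are locally bounded in $(a,r)$.

From $\tanh^2v\le v^2$ we get $1-\varphi_V'(u)\le\zeta(u^2+\mathbb EV^2)$. Hence $\|\varphi_V(V)-V\|=O(\zeta)$. For $U\in B_{a,r}$, convexity and the inequality $\mathbb E[(V-1)(U-V)]\ge0$ give
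$$\mathcal F(U)/\nu\ge\mathcal F(V)/\nu-2r\sqrt\kappa\,\|\varphi_V(V)-V\|\ge Q(V)-O(\zeta).$$
So $\Lambda/\nu$ converges locally uniformly to
$$Q(V)=\tfrac12\Big(\sqrt{(1-as)^2+a^2+r^2}-r\sqrt\kappa\Big)^2-\tfrac12 .$$
This function has a unique minimizer, at which
$$a=\frac s{1+s^2},\qquad r^2=\frac\kappa{(1-\kappa)(1+s^2)},\qquad\|V-1\|^2=\frac{1-\kappa}{1+s^2}. \tag{10}$$
These values give $(as,a^2+r^2)=(m_*,q_*)$, and (★) finishes the proof. ∎

Lemmas A.5 and A.7 give the first sentence of Theorem 3.2 and its part 2. If $\rho_*>1$, then $\rho(\mathrm{Dir}_k(1))>1$ for large $k$, and Lemma A.6 gives part 1. ∎

### A.5 Proof of Theorem 3.1

**Training without mixing.** We have $m\le s\sqrt q$, and the density of $H$ is at most $(2\pi q)^{-1/2}$. Therefore
$$\Delta=\mathbb P(H<0)-\tfrac12\mathbb E[1-\tanh|H|]\ge\Phi(-s)-q^{-1/2}.$$
For $0<\epsilon<\Phi(-s)$, it follows that
$$K_\epsilon=\{0\}\cup\{(a,r)\in\Pi\setminus\{0\}:\Delta(as,a^2+r^2)\le\epsilon\}$$
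is compact. As $\epsilon\downarrow0$, these sets decrease to $\{a^2+r^2\le as\}$. The minimizers of $\Lambda_0$ form a closed set, so by Lemma A.4 some $K_\epsilon$ contains none of them. If $\kappa\ge1$, every $K_\epsilon$ has this property.

For such an $\epsilon$ we have $\min_{K_\epsilon}\Lambda_0>\inf\Lambda_0$. Lemma A.2(b) gives $L(\hat\theta^0)\le\inf\Lambda_0+o_P(1)$. By Lemma A.2(a), the coordinates of $\hat\theta^0$ lie outside $K_\epsilon$ with high probability. Replacing $s$ by $\|\theta^*\|$ changes the law of $H$ by $o(1)$ in total variation, uniformly in $(a,r)$. Thus
$$\mathrm{ECE}(\hat\theta^0)\ge\epsilon-o(1)\quad\text{with high probability.} \tag{11}$$

**Beta Mixup.** By Lemma A.6, it suffices to find an integer $\alpha\ge1$ with $\rho(\mathrm{Beta}(\alpha,\alpha))>1$.

Suppose first that $s^2(1-1/\kappa)\ge2$, so that $\kappa>1$ and $\rho_*\ge2$. For $\alpha=1$, the variable $|\tilde Y|$ equals $1$ with probability $1/2$ and is otherwise uniform on $[0,1]$. Equation (3) becomes
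$$\tanh c+\int_0^1t\tanh(ct)\,dt=\tfrac43 .$$
Since $\tanh(2t)\ge1-2e^{-4t}$, the left side at $c=2$ is at least $\tanh2+\frac38>\frac43$. Hence $c<2$ and $\rho=\rho_*/c>1$.

Now let $\kappa<1$, and suppose that no constant $c_0$ works. Then there is a sequence of pairs $(\kappa,s)$ along which
$$\frac\kappa{1-\kappa}\cdot\frac{1+s^2}{s^4}\to0,\qquad\rho(\mathrm{Beta}(\alpha,\alpha))\le1\ \text{ for all integers }\alpha\ge1 .$$
Passing to a subsequence, assume $s\to s_0\in[0,\infty]$. Limits below are along this sequence, and we use the notation of Lemma A.3.

*Case 1: $s_0=\infty$.* Take $\alpha=1$, with $c\in(1,2)$ as above. The letter $C$ denotes universal constants. Put $\delta=(1-\kappa)/s^2$. Then
$$\frac\delta{(1-\kappa)^2}=\frac1{s^2}+\frac\kappa{(1-\kappa)s^2}\to0 .$$
For any $W$, equation (3) gives
$$\mathcal F(c+W)-\mathcal F(c)=\mathbb E\big[\psi(c\tilde Y+\tilde W)-\psi(c\tilde Y)-\tilde W\tanh(c\tilde Y)\big].$$
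This is at most $\|W\|^2/2$. It is at least $e^{-2c}\,\mathbb E\psi(\tilde W)$, because $\psi''(x+z)\ge e^{-2|x|}\psi''(z)$. Averaging over the sign attached to the smaller weight gives $\mathbb E\psi(\tilde W)\ge\mathbb E\psi(W/2)$.

Compare the optimal $U$ with $cV\in\mathcal K$, where $V$ is as in (10). Since $\|V-1\|^2\le\delta$, the variable $W=U-c$ satisfies
$$\mathbb E\min(W^2,|W|)\le C\,\mathbb E\psi(W/2)\le C\delta .$$
In particular $\mathbb EU\to c$, and so $m\to c$ by (9).

Split $\mathbb E[WZ]$ over the events $\{|W|\le1\}$, $\{|W|>1,\ |Z|\le\delta^{-1/2}\}$ and the remainder. We have $\|Z\mathbf 1\{|Z|>\delta^{-1/2}\}\|\le\sqrt{3\delta}$. Together with (9), this yields
$$(1-\kappa)\sqrt q=\mathbb E[WZ]\le C\sqrt\delta\,(1+\|W\|).$$
By (9) again, $\|W\|\le c+\|H\|\le c+m+\sqrt q$. Since $\sqrt\delta/(1-\kappa)\to0$, it follows that $q\to0$. Then $\rho=m/q\to\infty$, a contradiction.

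*Case 2: $s_0<\infty$.* Now $\kappa/s^4\to0$, so $\kappa/s^2\to0$ and $\kappa\to0$. Fix an integer $\alpha$, to be chosen at the end.

From $\mathcal F(U)\le\mathcal F(0)=0$ and (6), $\mathbb E|U|$ stays bounded. By (5) and Jensen's inequality, $\mathbb E\varphi'(U)\ge\frac12e^{-2\mathbb E|U|}$. Lemma A.3 gives
$$\kappa=-\mathbb Ed'(H)\ge\frac\tau{1+\tau}\,\mathbb E\varphi'(U),$$
so $\tau\to0$. Since $|d'|\le\tau$, the Gaussian Poincaré inequality gives $\operatorname{Var}D\le q\,\mathbb Ed'(H)^2\le q\tau\kappa$. Combining this with (8) and $m^2\le s^2q$,
$$\frac{r^2}q\le\frac\kappa{s^2}+\tau\to0,\qquad\text{so}\qquad\frac{m^2}q=s^2(1+o(1)).$$
The function $d$ is $\tau$-Lipschitz and $|\mathbb ED|\le\sqrt{\kappa q}$. Hence $D/\sqrt q\to0$ in $L^4$. As $m>0$, we conclude that $U/\sqrt q-(s_0+Z)\to0$ in $L^4$. Consequently
$$\frac{\mathbb E\tilde U^4}{q\,\mathbb E\tilde U^2}\to\chi_\alpha:=\frac{\mathbb E\tilde X^4}{\mathbb E\tilde X^2},\qquad X\sim N(s_0,1).$$

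By (5) and (8), $\nu\,\mathbb EU=\mathbb E[\tilde U\tanh\tilde U]$. Use $v\tanh v\ge v^2/\sqrt{1+v^2}$, and then Jensen's inequality under the law weighted by $\tilde U^2$. Since $\mathbb E\tilde U^2=\nu\,\mathbb EU^2$, this gives
$$\Big(\frac{\mathbb EU^2}{\mathbb EU}\Big)^2\le1+\frac{\mathbb E\tilde U^4}{\mathbb E\tilde U^2}=1+q(\chi_\alpha+o(1)). \tag{12}$$
On the other hand, (9) and $\kappa=o(s^4)$ give
$$\rho\,\frac{\mathbb EU^2}{\mathbb EU}=\frac{m^2}q+1-\frac{\kappa(1+s^2)}{s^2+\kappa}=1+s^2+o(s^2).$$
Multiply (12) by $\rho^2$ and use $\rho^2q=m^2/q$. The result is
$$\frac{\rho^2-1}{s^2}\ge2+s_0^2-\chi_\alpha+o(1).$$

As $\alpha\to\infty$, the weights tend to $(\frac12,\frac12)$, and so
$$\chi_\alpha\to\frac{(3+6s_0^2+s_0^4)+3(1+s_0^2)^2}{4(1+s_0^2)}=2+s_0^2-\frac1{2(1+s_0^2)} .$$
Choose $\alpha$ with $\chi_\alpha<2+s_0^2$. Then $\rho^2>1$ eventually. Since $\rho>0$, this is again a contradiction. ∎

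### A.6 Proof of Theorem 3.3

*Part 1.* If $\rho_*>1$, combine Theorem 3.2 with (11). If $\rho_*\le1$, Lemma A.5 shows that the limiting ECE of $\hat\theta^0$ strictly exceeds $\Delta(m_*,q_*)$. By Theorem 3.2, it then exceeds $\mathcal E(\mathrm{Dir}_k(1))$ for large $k$.

*Part 2.* For $\kappa>1$ we have $0<\rho(\mathcal D)<s^2$, and $c$ does not depend on $\kappa$. By (2),
$$\mathcal E(\mathcal D)\le\tfrac12|1-\rho|\,\mathbb E|H|\le\tfrac c2(1+s^2)\sqrt{m_*^2+q_*}=O(\kappa^{-1/2}).$$
The lower bound is (11), which holds for every $\epsilon<\Phi(-s)$ when $\kappa>1$.

*Part 3.* As $\kappa\to1$, $m_*$ stays bounded and $q_*\to\infty$. By (2), $\Delta(m_*,q_*)\to1/2$. ∎

### A.7 Proof of Theorem 3.5

Expanding the product gives
$$\check\theta^{\mathcal D}=\frac\nu n\sum_iy_ix_i+(1-\nu)\,\bar y\,\bar x,$$
where $\bar x,\bar y$ are the sample means. Here $\|\bar x\|=O_P(1)$ and $\bar y\to0$. Also $n^{-1}\sum_iy_ix_i\sim N(\theta^*,I/n)$. Hence $(m,q)\to(\nu s^2,\nu^2(s^2+\kappa))$.

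With $H\sim N(s^2,s^2+\kappa)$, formula (2) reads
$$e(\nu)=\tfrac12\mathbb E\big[\tanh(\nu|H|)-\tanh(\nu_0|H|)\big].$$
This is continuous and strictly increasing in $\nu$, and it vanishes at $\nu_0<1$. The statements in terms of $\nu$ follow.

Every Beta distribution has $\nu>1/2$. The scheme $\mathrm{Dir}_k(\alpha)$ has $\nu=(\alpha+1)/(k\alpha+1)$. Solving $\nu=\nu_0$ gives the remaining claims. ∎

### A.8 Proof of Theorem 4.1

We first check that $\hat s\to s$. For $\kappa>1$ this follows from $n^{-1}\sum_iy_ix_i\sim N(\theta^*,I/n)$.

For $\kappa<1$, let $T$ be the projection onto the orthogonal complement of the columns of $\Xi$. Its range is a uniformly random subspace of dimension $n-p+1$, independent of $b$. Therefore
$$\frac1n\min_\theta\|\mathbf 1-A\theta\|^2=\frac1n\Big(\mathbf 1^\top T\mathbf 1-\frac{(b^\top T\mathbf 1)^2}{b^\top Tb}\Big)\to(1-\kappa)\Big(1-\frac{s^2}{1+s^2}\Big)=\frac{1-\kappa}{1+s^2},$$
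which gives $\hat s\to s$.

Some pair $(k,j)$ has $\rho(\mathrm{Dir}_k(j);\kappa,s)>1$. This follows from Theorem 3.2 in general, and from Section A.5 with $k=2$ under the conditions of Theorem 3.1. By continuity, that pair qualifies in Step 2 with high probability. The selected pair therefore lies in a fixed finite set.

By Lemma A.6, with high probability $\hat\alpha$ exists and lies in a fixed compact subset of $(0,\infty)$. Uniform continuity then gives $\rho(\mathrm{Dir}_k(\hat\alpha);\kappa,s)\to1$. The convergence in Theorem 3.4 is uniform over these schemes, so it applies to the data-dependent choice. Hence the output has $\rho\to1$. Since $|\partial_\rho\tanh(\rho v)|\le1/\rho$ for all $v$, formula (2) gives $\mathrm{ECE}\to0$. ∎

### A.9 Proof of Theorem 5.1

The computation leading to (2) shows that $\mathrm{MCE}(\theta)=M(\rho)$ when $\rho>0$. The function $M$ is continuous by the derivative bound just used. It is nonincreasing on $(0,1]$ and vanishes only at $\rho=1$.

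The limit and its infimum now follow from Theorems 3.4 and 3.2. The schemes in Theorems 3.1 and 4.1 have $\rho\to1$, so their MCE tends to zero. The lower bound for $\hat\theta^0$ follows from $\mathrm{MCE}\ge\mathrm{ECE}$. ∎
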